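# Interactive Probing Has an Ackermannian Advantage for LSTMs, but Not for GRUs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be identified by probing it with input sequences. An interactive prober adapts its inputs to the outputs it has seen. How much can this help for networks with $N$ hidden neurons? We study this question in exact real arithmetic. We construct families of standard one-layer LSTMs whose members are identified by a single, very long interactive sequence of binary tokens. A non-interactive prober needs $A(\Omega(N))$ token sequences, where $A$ is the Ackermann function. We also construct two inequivalent LSTMs, with weights from a fixed finite set of reals, that agree exactly on all token sequences up to length $A(\Omega(N))$. Both bounds are optimal up to the constant factor inside $A$. The effect depends on the output gate: for GRUs, and for LSTMs without this gate, we prove primitive recursive upper bounds. With unrestricted real inputs, one non-interactive sequence identifies a member of any finite family, but its length may have to be doubly exponential in $N$.

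## 1 Introduction

One way to represent a neural network is to run it on chosen inputs and record what it does. Herrmann, Faccio & Schmidhuber (2024) develop this functionalist approach for LSTMs. In their theoretical model, an *Interrogator* must identify an unknown member of a finite set $D$ of functions. They show that $|D|-1$ probes always suffice, that this many can be necessary, and that interaction can reduce the number exponentially.

These results concern arbitrary total computable functions. The functions that a probing encoder meets, however, are computed by networks of a fixed architecture and size. This leaves open how large the advantage of interaction can be for such networks, and how long the probes must be.

This paper determines both quantities for LSTMs with token inputs and exact arithmetic, up to a constant factor in the network size. The difficulty is that an LSTM leaks. Its gates never close completely, and information passes from one neuron to another only through a sigmoid or a tanh. An approximate simulation of a hard instance is therefore not enough, because its errors may reveal the instance. We give an exact simulation.

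**We make the following contributions:**

1. We show that LSTMs with finite real weights exactly simulate nondeterministic programs whose counters can be incremented, decremented and reset.
2. We deduce Ackermannian lower bounds on the length of token probes and on the number of token probes that interaction can save. We also show that no primitive recursive test of functional equivalence exists, even with access to the weights.
3. We prove primitive recursive upper bounds for GRUs and for LSTMs without output gates, which separates them from standard LSTMs.
4. For real-valued probes of LSTMs, we prove a doubly exponential lower bound on the length.

## 2 Related Work

Inequivalent finite automata are separated by a word of length linear in their number of states (Moore, 1956). For ReLU networks, equivalence is undecidable (Chen et al., 2018). Sigmoidal networks can simulate Turing machines (Kilian & Siegelmann, 1996), and LSTMs can count when their gates saturate (Weiss et al., 2018; Merrill, 2019). These constructions use piecewise linear activations, approximation or saturation. None of them makes two standard LSTMs agree exactly.

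The closest work is that of Benedikt et al. (2017), who prove Ackermannian bounds for zeroness of automata with polynomial updates. We borrow their plan of simulating reset counters with a flag that vanishes on an illegal decrement. Polynomial updates can store and copy a counter directly. The new part of our lower bound is a way to do without these operations. The counter programs we simulate are a version of the weak inverse-Ackermann computers of Schnoebelen (2010).

Our upper bounds use the descending-chain method of Novikov & Yakovenko (1999) and Benedikt et al. (2017), with a counting argument in the style of Figueira et al. (2011). The observation that dimension-preserving maps give shorter chains is due to Novikov and Yakovenko. We show that it applies to GRUs by means of a transcendence theorem of Ax (1971). Pfaffian geometry was applied to sigmoidal networks by Karpinski & Macintyre (1997).

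## 3 Probing Gated RNNs

**Architectures.** An LSTM layer (Hochreiter & Schmidhuber, 1997; Gers et al., 2000) computes
$$c_t=f_t\odot c_{t-1}+i_t\odot g_t,\qquad h_t=o_t\odot\tanh c_t .$$
The gates $i_t,f_t,o_t$ apply the logistic sigmoid $\sigma$ to affine functions of $(x_t,h_{t-1})$, and $g_t$ applies $\tanh$ to such a function. An *LSTM without output gate* has $o_t\equiv1$.

A GRU layer (Cho et al., 2014) computes $h_t=z_t\odot h_{t-1}+(1-z_t)\odot n_t$. Here $z_t$ and $r_t$ are sigmoid gates, and $n_t$ applies $\tanh$ to an affine function of $(x_t,r_t\odot h_{t-1})$.

Layers may be stacked, and the output $y_t$ is an affine function of the top hidden vector. Initial states are zero, weights are real, and arithmetic is exact. The *size* of a network is its total number of hidden neurons.

**Interrogators.** Fix a set $\Sigma\subseteq\mathbb R^X$ of allowed inputs. We speak of *tokens* when $\Sigma=\{0,1\}$. Two networks are *equivalent* if they give the same outputs on all sequences over $\Sigma$. A *zoo* is a finite set of pairwise inequivalent networks.

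An Interrogator knows the zoo and runs an unknown member on probing sequences, each from the zero state. Unless stated otherwise, it reads all outputs exactly. An *interactive* Interrogator may base each input on all earlier outputs, as the interactive encoder of Herrmann et al. does. A *non-interactive* one fixes its sequences in advance.

**Growth rates.** Let $A_1(x)=2x$ and $A_{k+1}(x)=A_k^{(x)}(1)$, where the superscript denotes iteration. Put $A(k)=A_k(3)$. Then $A(4)=65536$, and $A(5)$ is a tower of $65536$ twos. This version of the Ackermann function outgrows every primitive recursive function. Throughout, $C$ is a sufficiently large absolute integer constant.

Table 1 summarizes our results. The proofs are in Appendices A–C.

*Table 1: Worst case over zoos of networks of size at most $N$.*

| Architecture | Inputs | Probe length needed | Non-interactive sequences needed |
|---|---|---|---|
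| LSTM | tokens | $A(\Theta(N))$ | $A(\Theta(N))$ |
| GRU, or LSTM without output gate | tokens | at most primitive recursive | at most primitive recursive |
| LSTM | $\mathbb R^X$ | between $2^{2^{\Omega(N)}}$ and $A(O(N))$ | 1 |

### 3.1 Lower Bounds for Token Probes

The first result concerns the length of probes, and so applies to both kinds of Interrogator.

**Theorem 3.1.** *There is a finite set $W\subset\mathbb R$, containing $0$, with the following property. For every $k\ge1$, some one-layer LSTM of size at most $Ck$ with weights in $W$ outputs exactly $0$ on all token sequences of length at most $A(k)$, and outputs more than $0.9$ on some longer token sequence.*

Setting its output projection to zero gives a second LSTM that no short probe can separate from the first.

In the construction, the tokens select a path through a counter program. A counter is stored as the time difference between two signals that decay along the same orbit. To change the counter, the network sends one signal through both tanh functions of a memory cell in a single step. It then erases that cell exactly, using a copy of the signal that lags one step behind.

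The same construction gives the separation between the two kinds of Interrogator.

**Theorem 3.2.** *For every $k\ge1$ there are zoos $D$ and $D'$ of one-layer LSTMs of size at most $Ck$ over tokens, with $|D|=2A(k)$ and $|D'|=A(k)+1$, such that:*

*(a) An interactive Interrogator identifies any member of $D$ with one probing sequence, even if it reads outputs with error up to $1/4$.*

*(b) A possibly randomized non-interactive Interrogator that uses $M$ sequences, of any lengths, identifies a uniformly random member of $D$ with probability at most $\frac12+\frac{M}{2A(k)}$.*

*(c) Every deterministic interactive Interrogator for $D'$ needs $|D'|-1$ sequences in the worst case.*

If interaction is allowed only between sequences, part (a) holds with two sequences, the first of length one.

Could a mechanistic method, which reads the weights, avoid this difficulty? For exact equivalence it cannot.

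**Corollary 3.3.** *No algorithm with primitive recursive running time decides whether two one-layer LSTMs, with weights given as symbols for elements of $W$, are equivalent over tokens.*

### 3.2 Upper Bounds and the Role of the Output Gate

All forget gates in our construction are fixed at $1/2$. Resetting a counter instead relies on neurons that carry their information through the output gate. The next theorem shows that this gate is necessary.

**Theorem 3.4.** *There is a primitive recursive function $L$ with the following property. Take any input set $\Sigma$ and two networks of size at most $N$, each a GRU or an LSTM without output gate. If they agree on all sequences of length at most $L(N)$, then they are equivalent.*

Over tokens, the $2^{L(N)}$ sequences of length $L(N)$ therefore identify a member of any zoo of such networks without interaction.

For standard LSTMs, the descending-chain method applies with routine changes. We claim no novelty for the resulting bound, and include it to show that the lower bounds are sharp.

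**Proposition 3.5.** *For any $\Sigma$, two LSTMs of size at most $N$ that agree on all sequences of length at most $A(9N+C)$ are equivalent. Over tokens, $A(9N+C+1)$ non-interactive sequences suffice for every zoo of such LSTMs.*

### 3.3 Real-Valued Probes

Learned probes need not be tokens. When all real inputs are allowed, interaction saves no sequences, but the problem of length remains. Part (a) below is a standard consequence of analyticity (cf. Sontag, 2002).

**Proposition 3.6.** *Let $\Sigma=\mathbb R^X$.*

*(a) For every zoo of LSTMs, one non-interactive sequence suffices.*

*(b) For every $k\ge1$, some one-layer LSTM of size at most $Ck$ ignores its input, outputs exactly $0$ for the first $2^{2^k}$ steps, and eventually outputs more than $0.9$.*

## 4 Discussion

Three restrictions matter for interpreting these results.

First, they are worst-case statements about exact arithmetic. An LSTM with $b$-bit states is a finite automaton, so probes of length $2^{O(bN)}$ suffice for it. The constant $C$ is also large, and we make no claim about small trained networks.

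Second, Theorem 3.2 counts probing sequences, as the framework of Herrmann et al. counts calls to the function. The single interactive sequence itself has Ackermannian length. The zoo also uses some extremely small weights and large output biases. Theorem 3.1 and Corollary 3.3 use only the fixed set $W$.

Third, the Ackermannian lower bounds concern token probes. This is the setting of the formal-language separation of Herrmann et al. Their trained encoders use real-valued probes, for which our lower bound is doubly exponential.

## 5 Conclusion and Future Work

For LSTMs with token inputs and exact arithmetic, the advantage of interactive probing can be Ackermannian in the number of neurons, and it can be no larger. Removing the output gate, or passing to GRUs, brings it down to primitive recursive.

Two questions remain open here. One is the correct length for real-valued probes. The other is whether Theorem 3.1 holds with rational weights, since our set $W$ contains irrational numbers.

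## A Construction Details

We write $\varphi(z)=\tanh(z/2)=\sigma(z)-\sigma(-z)$. The addition formula for $\tanh$ gives
$$\mu(z,u):=\varphi(z)+\varphi(u)-\varphi(z+u)=\varphi(z)\,\varphi(u)\,\varphi(z+u).\tag{1}$$
Hence $\mu(z,u)=0$ if $z=0$ or $u=0$, and $0<\mu(z,u)<1$ if $z,u>0$. A prime marks the value of a variable after one time step.

### A.1 Switched Networks

A *switched network* consists of a deterministic finite automaton, $q_{t+1}=\delta(q_t,x_{t+1})$ with $x_{t+1}\in\{0,1\}$, and a vector $\mathbf r_t$ of real registers with $\mathbf r_0=0$. Each register $r$ is of one of two types.

- A *plain* register obeys $r_{t+1}=\beta(q_t)+\sum_j s_j(q_t)\,\varphi(\ell_j(\mathbf r_t))$.
- A *leaky* register has an internal value $\gamma$, with $\gamma_0=0$, and obeys
$$\gamma_{t+1}=\tfrac12\gamma_t+\iota(q_t)\,\varphi(\ell(\mathbf r_t)),\qquad r_{t+1}=\tanh\gamma_{t+1}.$$

Each register has its own affine functions $\ell,\ell_j$ and its own real functions $\beta,s_j,\iota$ of the automaton state, with $0<\iota<1$. The coefficients of the former and the values of the latter are the *constants* of the network. Its *size* is the total number of states, registers and summands.

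**Lemma A.1.** *For every switched network of size $n$ there is a one-layer LSTM of size $O(n)$ in which, on all token sequences and at all times, each register equals a fixed linear function of $h_t$. If the constants come from a given finite set, the weights come from a finite set that depends only on it.*

*Proof.* Let $I_t^{q,a}=1$ if $t\ge1$, $q_{t-1}=q$ and $x_t=a$, and let $I_t^{q,a}=0$ otherwise. Exactly one indicator is $1$ when $t\ge1$, and none is when $t=0$. So every function of the last transition $(q_{t-1},x_t)$, with a separate value for $t=0$, is affine in the indicators. This includes every function of $q_t$.

Each indicator and each register gets its own group of neurons. We show by induction on $t$ that it is a fixed linear combination of their outputs. At $t=0$ all these quantities vanish. Given the claim at time $t$, a pre-activation at step $t+1$ can be any affine function of $x_{t+1}$, the indicators and the registers. All forget gates are set to $\sigma(0)=\frac12$.

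*Switch neurons.* Let $S$ be a function of the automaton state with $|S|\le\frac15$, and let $\zeta$ be such a pre-activation. We build a neuron with
$$h_{t+1}=S(q_t)\,\sigma(\zeta).$$
Put $\kappa=\operatorname{artanh}S$, so that $|\kappa|<\frac14$. As part of the induction we maintain $c_t=\kappa(q_{t-1})$ for $t\ge1$, while $c_0=0$. The number $2\kappa(q_t)-c_t$ lies in $(-1,1)$ and is a function of the last transition. Its $\operatorname{artanh}$ is therefore affine in the indicators, and we can set $g_{t+1}=2\kappa(q_t)-c_t$. With input gate $\frac12$ this gives $c_{t+1}=\kappa(q_t)$. Taking $\sigma(\zeta)$ as the output gate completes the neuron.

The difference of two switch neurons, with pre-activations $\zeta$ and $-\zeta$, is $S(q_t)\varphi(\zeta)$.

*Indicators.* We have
$$I^{q,1}_{t+1}=\mathbf 1[q_t=q]\,\frac{\varphi(x_{t+1})}{\varphi(1)},\qquad I^{q,0}_{t+1}=\mathbf 1[q_t=q]\,\frac{\varphi(1-x_{t+1})}{\varphi(1)}.$$
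Each is a fixed multiple of the difference of two switch neurons.

*Plain registers.* Let $\lambda$ be five times a positive bound on the absolute values of the constants. Use one switch neuron with $S=\beta/\lambda$ and $\zeta=0$, with coefficient $2\lambda$. For each summand use two with $S=s_j/\lambda$ and $\zeta=\pm\ell_j(\mathbf r_t)$, with coefficients $\pm\lambda$.

*Leaky registers.* Use one neuron with input gate $\iota(q_t)$, candidate $\tanh(\ell(\mathbf r_t)/2)$ and output gate $\frac12$. Then $c_t=\gamma_t$ and $r_t=2h_t$.

This completes the induction. The groups of neurons are disjoint, so each weight is obtained from $\lambda$ and a bounded number of constants by one of finitely many formulas. This proves the last claim. ∎

### A.2 Clocks

Put $\tau_0=1$ and $\tau_{j+1}=\varphi(\tau_j)$. This sequence is positive and strictly decreasing.

A *clock* has three plain registers $a,b,e$ and one leaky register $d$, with
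$$\gamma'=\tfrac12\gamma+\iota\,\varphi(e),\qquad d'=\tanh\gamma'.$$
The clock *shows $j$* if $a=\tau_j$, $b=\tau_{j+1}$ and $e=\gamma=d=0$. The automaton state selects among the following operations by switching summands on and off. We take $\iota=\frac12$ unless stated otherwise.

**Set to $j$.** Apply $a'=\tau_j$, $b'=\tau_{j+1}$, $e'=0$. If $e=\gamma=0$ beforehand, the clock then shows $j$.

**Tick.** Apply $a'=\varphi(a)$, $b'=\varphi(b)$, $e'=0$. A clock that showed $j$ then shows $j+1$.

**Leap.** This takes three steps. Starting from a clock that shows $j$, the rules and the resulting values are:

| Step | Rule for $(a',b',e')$ | $\iota$ | $a$ | $b$ | $e$ | $\gamma$ | $d$ |
|---|---|---|---|---|---|---|---|
| 1 | $(\varphi(a),\varphi(b),\varphi(b))$ | $1/2$ | $\tau_{j+1}$ | $\tau_{j+2}$ | $\tau_{j+2}$ | $0$ | $0$ |
| 2 | $(\varphi(a),\varphi(b),-\varphi(a))$ | $1/2$ | $\tau_{j+2}$ | $\tau_{j+3}$ | $-\tau_{j+2}$ | $\tau_{j+3}/2$ | $\tau_{j+4}$ |
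| 3 | $(\varphi(b),\varphi(d),0)$ | $1/4$ | $\tau_{j+4}$ | $\tau_{j+5}$ | $0$ | $0$ | $0$ |

Step 2 uses $\tanh(\tau_{j+3}/2)=\tau_{j+4}$. Step 3 uses that $\varphi$ is odd, so that $\gamma'=\frac14\tau_{j+3}+\frac14\varphi(-\tau_{j+2})=0$.

After a leap the clock shows $j+4$, one more than after three ticks.

### A.3 Counter Programs

A *counter program* is a finite set of lines with a designated first line. Each line has two successors, possibly equal, and one instruction: `inc`, `dec` or `reset` (to zero) of a counter, or `skip`. The *halting line* has instruction `skip` and is its own only successor. Counters have given nonnegative integer initial values.

A path from the first line is *accepting* if it reaches the halting line and no counter ever becomes negative. We write `repeat{…}` for a loop that a path may traverse any number of times, including zero.

**Lemma A.2.** *For a counter program with $n$ lines and given initial values, there is a one-layer LSTM of size $O(n)$ with scalar output $v_t$ such that:*

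*(i) Each token sequence selects a path, which does not depend on the initial values. Executing a line takes four tokens.*

*(ii) Every path is selected by some token sequence, and the first token has no effect on the selection.*

*(iii) We have $v_t=0$ unless the path selected so far is accepting. Once it is accepting, $v_t>0.9$ for all sufficiently large $t$.*

*If all initial values are zero, the weights lie in a finite set $W\ni0$ that does not depend on the program.*

*Proof.* We describe a switched network of size $O(n)$ and apply Lemma A.1.

*Automaton.* There is an initial state, and a state $(l,p)$ for each line $l$ and phase $p\in\{1,2,3,4\}$. The initial state leads to phase 1 of the first line, and the phases then advance regardless of the input. The token read on leaving phase 4 chooses the successor line. This gives (i) and (ii).

*Counters.* Each counter has a lower and an upper clock. If they show $j_-$ and $j_+$, they represent the value $j_+-j_--1$. The initial step sets the lower clock to $0$ and the upper clock to one more than the initial value. During phases 1–3, the instruction acts on the clocks of its counter as follows:

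- `inc` makes the upper clock leap.
- `dec` makes the lower clock leap.
- `reset` sets the lower clock to $0$ and the upper clock to $1$, in phase 1.

In all other cases, and always in phase 4, a clock ticks. By Section A.2, the represented values follow the program exactly.

*Flag.* The initial step sets a plain register $z$ to $1$. In phase 4 of a `dec` line we apply $z'=\mu(z,a_--a_+)$, where $a_-$ and $a_+$ are the $a$-registers of the counter's two clocks. By (1), this is a permitted update. In all other steps $z'=\varphi(z)$.

The difference $a_--a_+=\tau_{j_-}-\tau_{j_+}$ is positive when the decremented counter is nonnegative, and zero when it equals $-1$. Thus $z$ stays positive until the first illegal decrement, and is exactly zero from the end of that line on.

*Output.* A plain register $v$ obeys $v'=\varphi(4v)+\varphi(z)$ on the halting line and $v'=\varphi(4v)$ elsewhere. It stays zero unless the path is accepting. If the path is accepting, $v$ becomes positive and afterwards satisfies $v'\ge\tanh(2v)$. The map $v\mapsto\tanh(2v)$ is increasing, and its iterates from any positive point converge to its positive fixed point. That point exceeds $0.9$ because $\tanh1.8>0.9$. This gives (iii).

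With zero initial values, all constants lie in $\{0,\pm1,\frac12,\frac14,4,\tau_1,\tau_2\}$. ∎

## B Proofs of the Lower Bounds

By induction on $k$, each $A_k$ is strictly increasing and satisfies $A_k(x)\ge2x$. The recursion $A_{k+1}(x+1)=A_k(A_{k+1}(x))$ then gives
$$A_{k+1}(x+1)\ge2A_{k+1}(x)\quad(x\ge0),\qquad A_{k+1}(x)\ge A_k(x+1)\quad(x\ge3).\tag{2}$$

We define program fragments on counters $R,R_1,R_2,\dots$:

```
Move_k  :=  reset R; repeat{ dec R_k; inc R }
P_1     :=  reset R_1; repeat{ dec R; dec R; inc R_1 }; Move_1
P_{k+1} :=  reset R_{k+1}; repeat{ P_k; inc R_{k+1} }; dec R; Move_{k+1}
Test_k  :=  P_k; dec R; dec R; dec R; halt
```

The program $\mathrm{Test}_k$ has $O(k)$ lines.

**Lemma B.1.** *Let $u,w\ge0$, and let the other counters start with any nonnegative values. Then $P_k$ can take $R$ from $u$ to $w$, with no counter becoming negative, if and only if $u\ge A_k(w)$. Hence $\mathrm{Test}_k$ has an accepting path if and only if initially $R\ge A(k)$.*

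*Proof.* In $P_1$, the first loop can be traversed $m$ times if and only if $u\ge2m=A_1(m)$.

Now consider $P_{k+1}$. By induction and monotonicity of $A_k$, it is possible to traverse its first loop $m$ times and then execute `dec R` if and only if $u\ge A_k^{(m)}(1)=A_{k+1}(m)$.

In both cases the loop counter now holds $m$, since $P_k$ does not touch $R_{k+1}$. The final move can give $R$ exactly the values $0,\dots,m$. Monotonicity yields the claim. ∎

**Proof of Theorem 3.1.** Apply Lemma A.2 to `repeat{inc R}; Test_k`, with zero initial values. By Lemma B.1, accepting paths exist, and each executes at least $A(k)$ increments. Selecting one takes more than $A(k)$ tokens. ∎

**Proof of Theorem 3.2.** Put $K=A(k)$ and consider the program

```
repeat{ dec J_1; inc R }; repeat{ dec J_2; inc R }; Test_k
```

For $p\in\{1,\dots,K\}$, start it with $J_1=p$, $J_2=K-p$ and all other counters zero. Let $v^{(p)}$ be the output of the LSTM from Lemma A.2. Say that a token sequence *opens* $p$ if the path it selects is accepting for these initial values.

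Suppose that a sequence opens $p$, and that its path traverses the two initial loops $m_1$ and $m_2$ times. Then $m_1\le p$ and $m_2\le K-p$, while Lemma B.1 requires $m_1+m_2\ge K$. Therefore $m_1=p$. The path does not depend on $p$, so **each token sequence opens at most one $p$**. Conversely, taking $m_1=p$ and $m_2=K-p$ shows that every $p$ is opened by some sequence.

Let $D$ consist of the $2K$ networks with outputs
$$y_t=3p+\varepsilon\,v_t^{(p)},\qquad p\in\{1,\dots,K\},\quad\varepsilon\in\{0,1\}.$$

(a) The first output is $3p$, which reveals $p$. The Interrogator continues the same sequence so that it opens $p$, and then appends sufficiently many tokens. The last output equals $3p$ if $\varepsilon=0$ and exceeds $3p+0.9$ if $\varepsilon=1$. Errors of size $1/4$ affect neither decision. In particular, the members of $D$ are pairwise inequivalent.

(b) Fix the Interrogator's random choices. Its $M$ sequences open at most $M$ values of $p$. For every other $p$, both values of $\varepsilon$ give identical observations, so the answer is correct for at most one of them. The answer is thus correct for at most $K+M$ of the $2K$ networks. Averaging over the random choices gives the bound.

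(c) Let $D'$ consist of the networks with outputs $v^{(1)},\dots,v^{(K)}$ and a network with output zero. They are pairwise inequivalent. Suppose that an Interrogator uses fewer than $K$ sequences on the zero network. Then some $p$ is opened by none of them. On $v^{(p)}$ the Interrogator sees the same outputs and gives the same answer, so it errs on one of the two networks. ∎

**Proof of Corollary 3.3.** Schnoebelen (2010) proves that coverability for reset Petri nets cannot be decided in primitive recursive time. Equivalently, this holds for the existence of an accepting path in a counter program with zero initial values. The construction of Lemma A.2 writes down, in polynomial time, an LSTM with weights in $W$. This LSTM is equivalent to the zero network if and only if no accepting path exists. ∎

**Proof of Proposition 3.6.** (a) Choose a length $m$ within which every pair in the zoo can be separated. The sequences in $\mathbb R^{Xm}$ on which a given pair agrees form the zero set of a nonzero analytic function. This set has measure zero, so almost every sequence separates all pairs.

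(b) We use a switched network with two automaton states. The first step assigns chosen values to the registers, and all later steps apply one fixed update. In the resulting LSTM we set the input weights to zero, so that it behaves as if every token were $0$.

Two auxiliary functions are needed. The first is
$$\nu(u)=2\varphi(1)-\varphi(1+u)-\varphi(1-u)=\frac{2\sinh1}{\cosh1+1}-\frac{2\sinh1}{\cosh1+\cosh u}.$$
It is nonnegative and vanishes only at $u=0$.

For the second, note that $1$, $\varphi(\omega)$ and $\varphi(\omega+1)$ are linearly independent on $\{-1,0,1\}$. Indeed, the first two are independent and have second difference zero, while the third has second difference $\varphi(2)-2\varphi(1)\ne0$. So some linear combination $\Psi$ of them maps $-1\mapsto0\mapsto1\mapsto-1$. As $\Psi$ is bounded, it maps a compact interval containing these points into itself. A continuous interval map with a point of least period three has points of every least period (Li & Yorke, 1975).

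Call a register $r$ an *$(s,n)$-train* if $r_t\ge0$ always, and $r_t>0$ exactly at the *pulse times* $s,s+n,s+2n,\dots$. A register that equals $1$ for all $t\ge1$ is a $(1,1)$-train. We show how to turn an $(s,n)$-train $r$ into an $(s+n(n+1)+1,\;n(n+1))$-train $\hat r$, adding only $O(1)$ to the size.

Take a periodic orbit $(\omega_t)_{t\in\mathbb Z}$ of $\Psi$ with least period $n+1$, and put $\omega_*=\omega_{s-1}$. Add four plain registers with updates
$$\omega'=\Psi(\omega),\qquad u'=\nu(\omega-\omega_*),\qquad z'=\mu(z+r,u),\qquad\hat r'=\mu(z,r).$$
Their values at time $1$ are $\omega_1$, $\nu(\omega_0-\omega_*)$, $0$ and $0$.

For $t\ge1$ we have $u_t\ge0$, with equality if and only if $t\equiv s\pmod{n+1}$. By (1), $z_t>0$ if and only if there is a pulse time $t_0<t$ such that $u$ is positive at all of $t_0,\dots,t-1$. Also, $\hat r_{t+1}>0$ if and only if $t$ is a pulse time and $z_t>0$.

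Consider a pulse time $t=s+mn$. If $m=0$, then $z_t=0$. If $m\ge1$, then $z_t>0$ if and only if $u$ is positive at $t-n,\dots,t-1$. These times cover all residues modulo $n+1$ except that of $t$. The condition is therefore $t\equiv s\pmod{n+1}$, which means that $n+1$ divides $m$. So $\hat r$ is a train with the claimed parameters.

The successive periods are $1,2,6,42,\dots$, each at least the square of the previous one. After $k+1$ stages we obtain a train $r$ whose first pulse comes after time $2^{2^k}$. The output register $v'=\varphi(4v)+\varphi(r)$ is zero until then. As in Lemma A.2, it eventually exceeds $0.9$. ∎

## C Proofs of the Upper Bounds

### C.1 The Descending Chain

Fix two networks of size at most $N$. The state of a layer is $(c,h)$ for an LSTM, $c$ for an LSTM without output gate, and $h$ for a GRU. The joint state $s$ of the two networks lies in $\mathbb R^d$ with $d\le4N$. Input $x$ acts on it by an analytic map $F_x$.

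Let $V_t$ be the set of joint states from which the networks agree on all sequences over $\Sigma$ of length at most $t$. Then $V_0=\mathbb R^d$ and
$$V_{t+1}=V_1\cap\bigcap_{x\in\Sigma}F_x^{-1}(V_t).$$
So once $V_t=V_{t+1}$, the chain stays constant. Let $T$ be the first such $t$, which is finite by Lemma C.1 below. Networks that agree up to length $T$ from the zero state are equivalent, so it suffices to bound $T$.

A *Pfaffian chain* is a list of analytic functions $u_1,\dots,u_r$ on $\mathbb R^d$ such that each partial derivative of $u_j$ is a polynomial in $s,u_1,\dots,u_j$. A *basic set* is defined by finitely many equations and strict inequalities between polynomials in $s$ and such a chain. It has *complexity* at most $m$ if $d$, $r$, the number of conditions and all polynomial degrees are at most $m$.

A *piece* is a connected component of a basic set that is an analytic submanifold of $\mathbb R^d$. It inherits the complexity of that basic set. We use the following published result.

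**Fact** (Gabrielov & Vorobjov, 1995; Khovanskii, 1991). *There is a nondecreasing primitive recursive function $E$, with $E(m)\ge m$, such that every basic set of complexity at most $m$ is a union of at most $E(m)$ pieces of complexity at most $E(m)$.*

The first reference partitions a basic set into nonsingular basic sets, with explicit bounds on their number and complexity. The second bounds the number of their connected components. Neither bound depends on the coefficients.

Running both networks for at most $t$ steps on fixed inputs takes at most $16Nt$ nonlinear operations. Each is a product of two affine functions, or $\sigma$ or $\tanh$ of one affine function, of $s$ and earlier results. The results form a Pfaffian chain. Indeed, the derivatives of $\sigma$ and $\tanh$ are $\sigma(1-\sigma)$ and $1-\tanh^2$, so by induction the partial derivatives of the $j$th result are polynomials of degree at most $2j$.

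A coordinate $G(s)$ of the difference of the two outputs is affine in $s$ and this chain. For $t\ge N$, adding the equation $G=0$ to a basic set therefore raises its complexity by at most $32t^2$.

**Lemma C.1.** *There are finite lists $\mathcal P_t$ of pieces, with union $V_t$, such that:*

*(i) $\mathcal P_{t+1}$ arises from $\mathcal P_t$ by keeping the pieces contained in $V_{t+1}$ and replacing each other piece by finitely many pieces of smaller dimension.*

*(ii) $|\mathcal P_t|\le B(t)$ for $t\ge N$, where $B$ is a fixed nondecreasing primitive recursive function, independent of $N$, $\Sigma$ and the networks.*

*Proof.* Start with $\mathcal P_0=\{\mathbb R^d\}$. To pass from $t$ to $t+1$, repeat the following step while the list contains a piece $M\not\subseteq V_{t+1}$.

Choose an output difference $G$, for a sequence of length at most $t+1$, that does not vanish identically on $M$. Let $Y$ be the basic set of which $M$ is a component, and apply the Fact to $Y\cap\{G=0\}$. Each resulting piece is a connected subset of $Y$, so it lies in $M$ or is disjoint from $M$. Replace $M$ by those that lie in $M$.

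Their union is $M\cap\{G=0\}$, so no point of $V_{t+1}$ is lost. Each has smaller dimension than $M$. Otherwise it would be open in $M$, and the analytic function $G$ would vanish on the whole connected manifold $M$. The procedure therefore terminates, with union $V_{t+1}$. This proves (i).

For (ii), fix $t\ge N$. The pieces created up to $\mathcal P_t$ form a tree of depth at most $d\le4t$. Put $S_0=4t$ and $S_{j+1}=E(S_j+32t^2)$. A piece at depth $j$ has complexity at most $S_j$ and at most $S_{j+1}$ children. Hence $B(t)=(S_{4t})^{4t}$ has the required properties. ∎

Let $\mathbf n_t\in\mathbb N^{d+1}$ list the numbers of pieces in $\mathcal P_t$ of dimensions $d,d-1,\dots,0$. By (i), this vector decreases strictly in lexicographic order whenever $V_{t+1}\ne V_t$. In particular, $T$ is finite.

### C.2 Networks Without an Output Gate

We use the following theorem of Ax (1971). Let $u_1,\dots,u_m$, with $m\ge1$, be analytic functions on an interval, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

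**Lemma C.2.** *If each of the two networks is a GRU or an LSTM without output gate, then no $F_x$ is constant along a nonconstant analytic curve.*

*Proof.* Suppose that $F_x$ is constant along an analytic curve, and consider one layer. Its new state is constant along the curve. So is its input, which is either $x$ or the new hidden vector of the layer below. We show that its old state is constant too.

Let $U$ be the set of all pre-activations of this layer, viewed as functions on the curve. For an LSTM, add the coordinates of the old cell state $c$. Put $\mathbb K=\mathbb C(e^u:u\in U)$. This field contains $\sigma(u)$ and $\tanh u$ for every $u\in U$.

- For a GRU, $h=(h'-(1-z)\odot n)/z$ coordinatewise, so the coordinates of $h$ lie in $\mathbb K$. The pre-activations are polynomials in $h$ and $r$, so they also lie in $\mathbb K$.
- For an LSTM without output gate, $c=(c'-i\odot g)/f$ has coordinates in $\mathbb K$. The pre-activations are affine in $\tanh c$, so they also lie in $\mathbb K$.

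In both cases $U\subseteq\mathbb K$. Choose $u_1,\dots,u_m\in U$ that form a basis of the rational span of $U$ modulo constants. Then $\mathbb K$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_m})$, so its transcendence degree is at most $m$. Since it contains all $u_i$ and $e^{u_i}$, Ax's theorem forces $m=0$. Thus $\mathbb K=\mathbb C$, and the old state is constant. This holds for every layer, so the curve is constant. ∎

**Proof of Theorem 3.4.** For $t<T$, let $j_t$ be the largest dimension of a piece of $\mathcal P_t$ that is not contained in $V_{t+1}$. We claim that $j_t\le j_{t-1}$ for $1\le t<T$.

Take such a piece $M$ of dimension $j_t$. For some sequence of length $t+1$, the last outputs of the two networks differ on a nonempty open subset $M_0$ of $M$. Let $x$ be the first input of this sequence. Since $M\subseteq V_t$,
$$F_x(M_0)\subseteq V_{t-1}\setminus V_t .$$
The restriction of $F_x$ to $M_0$ has constant rank near a point where its rank is maximal. If this rank were less than $j_t$, the constant rank theorem would give a nonconstant analytic curve along which $F_x$ is constant. Lemma C.2 excludes this. So $V_{t-1}\setminus V_t$ contains a manifold of dimension $j_t$. This set is also covered by finitely many pieces of dimension at most $j_{t-1}$, which proves the claim.

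Now suppose that $j_t$ has the same value $j$ throughout an interval $[t_1,t_2]$, with $N\le t_1\le t_2<T$. By Lemma C.1(i), each of these steps removes a piece of dimension $j$ and creates none. Hence $t_2+1\le H(t_1)$, where $H(t)=t+B(t)$.

The sequence $j_t$ is nonincreasing and takes at most $4N+1$ values. Therefore $T\le L(N):=H^{(4N+1)}(N)$, and $L$ is primitive recursive. ∎

### C.3 Standard LSTMs

**Proof of Proposition 3.5.** Every primitive recursive function is smaller than some $A_c$ on all arguments $t\ge4$. Fix $c\ge2$ with $B(t)<A_c(t)$ for $t\ge4$.

We prove the following claim by induction on $j$. If $\max(N,4)\le t\le t_2\le T$, and all but the last $j$ coordinates of $\mathbf n$ are constant on $[t,t_2]$, then $t_2<A_{c+2j}(t)$.

For $j=0$, strict decrease forces $t_2=t$. For the step from $j$ to $j+1$, put $m=c+2j$. The first of the last $j+1$ coordinates is nonincreasing on $[t,t_2]$ and starts at a value of at most $B(t)$. It splits the interval into $p\le A_m(t)$ stretches on which it is constant. By induction, a stretch that starts at time $u$ ends before $A_m(u)$. Using $t\le A_m^{(t)}(1)$, we obtain
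$$t_2<A_m^{(p)}(t)\le A_{m+1}(p+t).$$
By (2),
$$p+t\le2A_m(t)\le A_m(t+1)\le A_{m+2}(t-1).$$
Hence $t_2<A_{m+1}(A_{m+2}(t-1))=A_{m+2}(t)$, which proves the claim.

If $T\ge N+3$, apply the claim with $t=N+3$, $t_2=T$ and $j=d+1\le4N+1$. Together with (2), this gives
$$T<A_{c+8N+2}(N+3)\le A(9N+c+2).$$
The same bound is trivial if $T<N+3$.

Finally, put $m=9N+C$. The set of all token sequences of length $A(m)$ separates every inequivalent pair. Its cardinality is
$$2^{A(m)}=A_2(A_m(3))\le A_{m-1}(A_m(3))=A_m(4)\le A(m+1).\qquad∎$$
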